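\documentclass{article}

\usepackage{amsthm,amsmath,amssymb,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Heavy-Traffic Delay Scaling of Optimal Local and Centralized\\ Scheduling in the Planar Protocol Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Users arrive to a square of side $L$ as a homogeneous Poisson process, each with a random number of packets of finite variance. Users at mutual distance at least one may transmit in the same time slot. Let the traffic be a fraction $1-\eps$ of the hexagonal packing density, with $\eps$ small and $L\ge1/\eps$. We consider all policies that decide on each packet from the arrivals within distance $R\ge1$ of it, given a common clock, coordinates and shared randomness. We prove that their least mean delay is
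\[
\Theta\Big(\frac{1}{\eps^{2}}\Big(1+\frac{\log(1/\eps)}{R^2}\Big)\Big),
\]
uniformly in $L$ and $R$. The centralized optimum is thus of order $\eps^{-2}$, and a range of order $\sqrt{\log(1/\eps)}$ is necessary and sufficient to attain this order. The lower bound rests on the rigidity of nearly optimal disc packings, and the upper bound on an explicit policy that assembles such packings hierarchically.
\end{abstract}

\section{Introduction}

This paper determines, up to constant factors, the smallest mean delay that can be achieved in a large planar wireless network close to its capacity. Users appear at the points of a homogeneous Poisson process and leave once their packets have been sent. Time is slotted, and several users may each send a packet in the same slot if they are pairwise at least a unit distance apart. This is the protocol model~\cite{GK} in the form used by Bouman, Borst and van Leeuwaarden~\cite{BBL}.

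Those authors proved that serving a uniformly random admissible set stabilizes a spatially continuous network whenever some scheduler based on a finite partition of the space does. Their analysis bounds a logarithmic moment of the backlog. Their discipline uses the entire configuration, and they single out a distributed implementation as an open issue. This raises two questions about the model itself. How long must packets wait when the load is $1-\eps$? And how far must a scheduler be able to see in order to do that well? We answer both for small $\eps$, on squares of side at least $1/\eps$, when the number of packets per user has finite variance.

Earlier work on delay mostly concerns {\it discrete topologies}. On a fixed finite conflict graph MaxWeight is throughput-optimal~\cite{TE}, and plain time sharing already gives delay $O(1/\eps)$. For geometric graphs, Shah and Shin~\cite{SS} obtain delay bounds that do not depend on the size of the network. Lotfinezhad and Marbach~\cite{LM} derive a size-independent bound of order $\eps^{-3}$ on toric grids by mean-field methods, and Sarkar and Ray~\cite{SR} trade throughput against complexity by graph partitioning. In these papers the set of queues is fixed as the load grows. In a continuum, ever finer differences in position matter as $\eps$ decreases.

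Work on {\it continuous space} has centered on the stability of particular disciplines; besides~\cite{BBL}, see~\cite{BFF,BF,SB,VBY}, and see~\cite{YKG} for jobs with continuous resource requirements. In the static setting, the packing density governs the chromatic and independence numbers of dense random geometric graphs to first order~\cite{MM,MP}. We know of no earlier determination of the optimal delay exponent in the planar model, nor of its dependence on the range of the scheduler.

The closest work in method is Kanoria's study of dynamic spatial matching~\cite{Kan}. There, a pool of $m$ supply units in the unit square supports an average matching distance of order $m^{-1/2}$, which agrees with our exponent two. Our regularization of the arrivals borrows from that paper and from Ajtai, Koml\'os and Tusn\'ady~\cite{AKT} the use of nested cells, with time acting as a further dimension. Scheduling adds a difficulty that matching does not have. Each slot must contain a packing of arbitrarily many users, and only a fraction $O(\eps)$ of its positions may be vacant. We meet this requirement by deforming the hexagonal lattice around local shortages, in the spirit of Lipschitz percolation~\cite{DDGHS}. Our lower bounds start from the classical Voronoi-cell proof of the disc packing theorem~\cite{FT}.

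Section~\ref{model} defines the model and the range of a policy. Section~\ref{main} states and interprets the result, Section~\ref{proof} proves it, and Section~\ref{concl} lists some open questions. Appendix~\ref{prelim} holds standard probabilistic facts and a packing estimate, and Appendix~\ref{details} holds the proofs of two lemmas.

\section{Model description}\label{model}

Let $H=[0,L]^2$. As in~\cite{BBL}, we refer to packets as particles and to users as batches. At the start of each slot $t=1,2,\dots$, batches arrive at the points of a Poisson process of intensity $\lambda$ on $H$, independently for different slots. Batch sizes are i.i.d.\ positive integers with mean $\beta$ and second moment $\kappa\beta<\infty$. The system starts empty. We write $Y(t)$ for the collection of particles present in slot $t$, including the new arrivals, and $Y(t,U)$ for the number of them in a set $U$. The closed disc with center $x$ and radius $r$ is denoted by $B(x,r)$.

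\paragraph{Admissible sets and load.}
A set of particles is {\it admissible} if its members are pairwise at Euclidean distance at least one. In slot $t$ an admissible set $S(t)\subseteq Y(t)$ is removed. The hexagonal lattice with unit spacing has $2/\sqrt3$ points per unit area, so we define the load by
\[
\rho=\tfrac{\sqrt3}{2}\lambda\beta=1-\eps .
\]

\paragraph{Policies.}
A policy is a measurable rule that selects $S(t)$ from the arrivals in slots $1,\dots,t$ and a random {\it seed} that is independent of the arrivals. Batches may also carry i.i.d.\ marks, which serve as private randomness and count as part of the arrivals. A policy has {\it range} $R$ if the decision whether to remove a particle at $x$ in slot $t$ is a function of $x$, $t$, the seed, and the arrivals in $B(x,R)$ in slots $1,\dots,t$. The value $R=\infty$ gives all centralized policies. No stationarity or translation invariance is assumed, and the policy may depend on all parameters of the model. Note that the range limits all information about the traffic, including information relayed over many slots.

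\paragraph{Delay.}
In accordance with Little's law, the mean delay of a policy is
\[
D=\limsup_{T\to\infty}\frac{1}{\lambda\beta L^2T}\sum_{t=1}^T\E|Y(t)|\in[1,\infty].
\]
Let $D^*(\eps,L,R)$ be the infimum of $D$ over all policies of range $R$.

\section{Main result}\label{main}

\begin{thm}\label{mainthm}
There are constants $\eps_0,c,C>0$, depending only on the batch-size distribution, such that for all $0<\eps\le\eps_0$, $L\ge1/\eps$ and $1\le R\le\infty$,
\[
\frac{c}{\eps^2}\Big(1+\frac{\log(1/\eps)}{R^2}\Big)\le D^*(\eps,L,R)\le\frac{C}{\eps^2}\Big(1+\frac{\log(1/\eps)}{R^2}\Big).
\]
\end{thm}

Both halves are proved in a stronger form. The bound $D\ge c\eps^{-2}$ holds even for schedulers that know all future arrivals (Proposition~\ref{lower1}). In particular it applies to random admissible-set scheduling, and to region-based MaxWeight for every choice of regions. The upper bound holds on the whole plane, for the expected backlog in every unit disc at every time (Theorem~\ref{upper}).

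The parameter $\eps$ measures the true distance to capacity. Indeed, inequality~\eqref{total} below shows that no load above $(1+2/L)^2$ can be carried, while Theorem~\ref{upper} handles loads arbitrarily close to one. For $L\ge1/\eps$, the gap between $\rho$ and the capacity of $H$ therefore lies between $\eps$ and $9\eps$.

\begin{cor}
Let $\eps\to0$ with $L\ge1/\eps$. The optimal mean delay is $\Theta(\eps^{-2})$ for centralized policies, and $\Theta(\eps^{-2}\log(1/\eps))$ for any fixed range $1\le R<\infty$. Policies of range $R(\eps)\ge1$ can come within a constant factor of the centralized optimum if and only if $\liminf R(\eps)/\sqrt{\log(1/\eps)}>0$.
\end{cor}
\begin{proof}
The first two claims are cases of Theorem~\ref{mainthm}. The theorem also shows that $D^*(\eps,L,R)/D^*(\eps,L,\infty)$ is of order $1+R^{-2}\log(1/\eps)$.
\end{proof}

For comparison, consider the usual way to approach capacity.

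\begin{exmp}
Tile the plane by $60^\circ$ rhombi of side $\ell=\eps/20$, and let $m=\lceil1/\ell\rceil$. Color the rhombi by their two indices modulo $m+4$. Serve the colors in rotation, removing one particle from each non-empty rhombus of the current color. Every rhombus is then a separate queue with load $1-\Theta(\eps)$ that is visited once per $\Theta(\eps^{-2})$ slots. Its mean delay is of order $\eps^{-3}$, so this fixed reuse pattern loses a factor $1/\eps$.
\end{exmp}

The formula in Theorem~\ref{mainthm} has the following informal explanation. At load $1-\eps$, most of $S(t)$ must look locally like a hexagonal lattice, with errors of order $\eps$. The scheduler must therefore find waiting particles in prescribed discs of area about $\eps^2$, which takes a backlog of $\eps^{-2}$ per unit area. If such a disc happens to be empty, a scheduler of range $R$ can move the position by about $R\eps$, by using up the slack of $R$ successive neighbors. It cannot move it further. A disc of radius $R\eps$ stays without arrivals for a time of order $D$ with probability $\exp(-\Theta(DR^2\eps^2))$, and this must be at most of order $\eps$.

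\section{Proof}\label{proof}

Throughout, $c$ and $C$ denote positive constants that depend at most on the batch-size distribution and may change from line to line. We take $\eps$ sufficiently small. The threshold never depends on $L$, $R$ or the policy.

\subsection{Lower bound}

Let $S$ be a finite admissible set. For $x\in S$, let $V(x)$ be the part of the Voronoi cell of $x$ that lies in $B(x,1/\sqrt3)$, and define the {\it excess} of $x$ by
\[
\xi(x)=\operatorname{area}(V(x))-\sqrt3/2 .
\]
Two points of $S$ are {\it neighbors} if their distance is less than $2/\sqrt3$. The following lemma is proved in Appendix~\ref{prelim}.

\begin{lem}\label{excess}
Every $x\in S$ has $\xi(x)\ge0$ and at most seven neighbors. There are absolute constants $\xi_0,C_0>0$, with $C_0\xi_0\le1/100$, such that if $\xi(x)\le\xi_0$, then $x$ has exactly six neighbors, one within distance $C_0\xi(x)$ of each vertex of some regular hexagon with center $x$ and side one.
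\end{lem}

The sets $V(x)$ have disjoint interiors, so for $S\subset H$,
\begin{equation}\label{total}
0\le\sum_{x\in S}\xi(x)\le(L+2)^2-\tfrac{\sqrt3}{2}|S| .
\end{equation}
Call $x$ {\it regular} if $\xi(x)\le\xi_0$. The neighbors of a regular point form three pairs of {\it opposite} points $y,y'$, and
\begin{equation}\label{opp}
|y+y'-2x|\le2C_0\xi(x).
\end{equation}
A {\it ray} starts with a regular point $x_0$ and a neighbor $x_1$. As long as $x_i$ is regular, it continues with the neighbor $x_{i+1}$ of $x_i$ opposite to $x_{i-1}$. A regular point $x$ is {\it $k$-regular} if $x_1,\dots,x_k$ exist and are regular on each of its six rays. These rays then combine into three {\it lines} $x_{-k},\dots,x_k$ with $x_0=x$. For $f:S\to[0,\infty)$, let $f^*(x)$ be the sum of $\sum_{i=-k}^kf(x_i)$ over the three lines.

Fix a scheduler with $D<\infty$ and put $d=2D$. Write $\langle\,\cdot\,\rangle$ for $T^{-1}\sum_{t\le T}\E(\cdot)$. For $x\in S(t)$, let $a(x)\ge1$ be the number of slots that the particle has spent in the system. There are arbitrarily large $T$ for which both $\E|Y(T)|$ and $\langle|Y(t)|\rangle$ are at most $\lambda\beta L^2d$. For such $T$, once they are large enough, $\langle|S(t)|\rangle\ge(1-\eps)\lambda\beta L^2$. Using~\eqref{total} and $L\ge1/\eps$, we obtain
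\begin{equation}\label{avg}
\langle|S(t)|\rangle\ge L^2,\qquad
\Big\langle\sum_{x\in S(t)}\xi(x)\Big\rangle\le10\eps L^2,\qquad
\Big\langle\sum_{x\in S(t)}a(x)\Big\rangle\le\langle|Y(t)|\rangle\le2dL^2 .
\end{equation}
We only consider these values of $T$. Call $x\in S(t)$ {\it $k$-good} if it is $k$-regular, $\xi^*(x)\le400k\eps$ and $a^*(x)\le400kd$. Let $G_k(t)$ be the number of $k$-good points in $S(t)$.

\begin{lem}\label{good}
For $1\le k\le\eps^{-1/2}$ we have $\langle G_k(t)\rangle\ge L^2/2$.
\end{lem}
\begin{proof}
A ray can be traced back uniquely from the pair $(x_{i-1},x_i)$. Hence, for each $i\ge1$, a given point is the $i$-th point of at most seven rays. It follows that at most $(7k+1)\sum_x\xi(x)/\xi_0$ points fail to be $k$-regular, and that the sum of $f^*$ over the $k$-regular points is at most $10k\sum_xf(x)$. By~\eqref{avg} and Markov's inequality, the three conditions exclude on average at most $80k\eps L^2/\xi_0$, $L^2/4$ and $L^2/20$ points.
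\end{proof}

A good point lies on a nearly exact arithmetic progression of recent arrivals. Counting such progressions gives the first lower bound.

\begin{prop}\label{lower1}
If $L\ge1/\eps$, then $D\ge c\eps^{-2}$ for every scheduler, even one that knows the future arrivals.
\end{prop}
\begin{proof}
Let $k=\lceil\log(1/\eps)\rceil$. Consider the ordered $(2k+1)$-tuples of distinct batches that have arrived by slot $t$, with locations $x_{-k},\dots,x_k$ and arrival slots $t+1-a_i$, such that $|x_{-k+1}-x_{-k}|\le2$. Let $\Sigma(t)$ be the sum over these tuples of
\[
\exp\Big(-\frac1\eps\sum_{|i|<k}|x_{i+1}-2x_i+x_{i-1}|-\frac1d\sum_{|i|\le k}a_i\Big).
\]
By~\eqref{opp}, the steps $x_{i+1}-x_i$ of a line through a $k$-good point differ from each other by at most $800C_0k\eps<1/2$. The points of the line are therefore distinct, and they form a tuple of weight at least $\exp(-Ck)$. Lemma~\ref{good} gives $\langle\Sigma(t)\rangle\ge\exp(-Ck)L^2/2$.

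On the other hand, apply the Mecke formula and integrate over $x_k,x_{k-1},\dots,x_{-k}$ in turn. Since $\int_{\mathbb R^2}\exp(-|y|/\eps)\,dy=2\pi\eps^2$ and $\sum_{a\ge1}\exp(-a/d)\le d$,
\[
\E\Sigma(t)\le4\pi L^2(2\pi\eps^2)^{2k-1}(\lambda d)^{2k+1}.
\]
Together these bounds yield $(2\pi\lambda\eps^2d)^{2k+1}\ge\eps^4\exp(-Ck)$. As $\eps^4\ge\exp(-4k)$ and $\lambda\le2$, we conclude that $\eps^2d\ge c$.
\end{proof}

For local policies we need to know that a point of a nearly perfect packing is held in place by its distant surroundings. The next lemma is proved in Appendix~\ref{details}.

\begin{lem}\label{cage}
There are absolute constants $c_1,C_1>0$ with the following property. Let $k\ge4$ and $0<\eta\le c_1/k^2$. Let $S$ and $S'$ be finite admissible sets that coincide outside $B(x,k/2)$, where $x$ is a $k$-regular point of $S$ with $\xi^*(x)\le\eta$. If every point of $S'$ in $B(x,5k)$ has excess at most $\eta$ in $S'$, then $S'$ has a point within distance $C_1(\xi^*(x)+k^3\eta^2)$ of $x$.
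\end{lem}

\begin{prop}\label{lower2}
If $L\ge1/\eps$ and $1\le R\le\sqrt{\log(1/\eps)}$, then every policy of range $R$ has $D\ge c\,\eps^{-2}R^{-2}\log(1/\eps)$.
\end{prop}
\begin{proof}
Put
\[
k=\lceil2R\rceil+2,\qquad\eta=\eps^{3/4},\qquad s=401C_1k\eps,\qquad\tau=\lceil96d\rceil .
\]
Then $4\le k\le5R$ and $R+1\le k/2$. For small $\eps$ we also have $400k\eps\le\eta\le c_1/k^2$, $k^3\eta^2\le k\eps$ and $s<1/3$.

Fix $z\in\mathbb R^2$ and $u\in\{1,\dots,T\}$, and let $I_u=\{u+1,\dots,u+\tau\}\cap[1,T]$. Delete all batches that arrive in $B(z,2s)$ during $I_u$, and run the policy again with the same seed. Let $S'(t)$ be the sets removed in this second run. By the definition of the range, $S(t)$ and $S'(t)$ coincide outside $B(z,R+2s)$.

Let $F(z,u)$ be the number of slots $t\in I_u$ in which $S(t)$ has a $k$-good point $x\in B(z,s)$. In such a slot $B(z,R+2s)\subseteq B(x,k/2)$, so by Lemma~\ref{cage} at least one of the following holds:
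\begin{itemize}
\item[(a)] $S'(t)$ has a point in $B(z,2s)$;
\item[(b)] $S'(t)$ has a point of excess larger than $\eta$ in $B(x,5k)$.
\end{itemize}
The two runs agree up to slot $u$, and the second has no arrivals in $B(z,2s)$ during $I_u$. Hence (a) holds in at most $Y(u,B(z,2s))$ slots of $I_u$.

In case (b), the set $S'(t)$ alone confines $z$ to a small region. Take a line $x_{-k},\dots,x_k$ of $S(t)$ through $x$, and put $y=x_{-k}$ and $y'=x_{-k+1}$. The steps of the line differ by at most $800C_0k\eps$. Thus $y$ and $y'$ are at distance between $k-3/2$ and $2k$ from $x$, so both belong to $S'(t)$. Moreover,
\[
|z-y-k(y'-y)|\le s':=s+800C_0k^2\eps .
\]
For an admissible set $S$, let $Z(S)$ be the union of the discs $B(y+k(y'-y),s')$ over all ordered pairs of neighbors $y,y'\in S$ such that $y$ is within distance $7k$ of a point of excess larger than $\eta$. Then (b) implies $z\in Z(S'(t))$, and
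\[
\operatorname{area}(Z(S))\le Ck^2(k^2\eps)^2\,\eta^{-1}\sum_{x\in S}\xi(x).
\]

The arrivals of the second run have the law of the original arrivals, conditioned on an event of probability at least $\exp(-4\pi\lambda s^2\tau)$. Therefore
\[
\E F(z,u)\le\E Y(u,B(z,2s))+\exp(4\pi\lambda s^2\tau)\sum_{t\in I_u}\PP\{z\in Z(S(t))\}.
\]
Integrate over $z\in\mathbb R^2$ and sum over $u$. Each slot lies in at most $\tau$ of the sets $I_u$, and each slot in $(\tau,T]$ lies in exactly $\tau$. Also, $B(z,s)$ contains at most one point of $S(t)$. For large $T$, Lemma~\ref{good} and~\eqref{avg} thus give
\[
\tfrac13\pi s^2\tau TL^2\le8\pi s^2dTL^2+\exp(4\pi\lambda s^2\tau)\,Ck^6\eps^3\eta^{-1}\tau TL^2 .
\]
Since $8d\le\tau/12$, it follows that
\[
\exp(4\pi\lambda s^2\tau)\ge ck^{-4}\eps^{-1/4}\ge\eps^{-1/8}.
\]
Take logarithms and use $\tau\le97d$ and $s\le CR\eps$.
\end{proof}

\subsection{Upper bound}

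We construct a policy on the whole plane. It first splits the arrivals into nearly deterministic streams at a hierarchy of spatial resolutions. It then assembles the streams of each resolution into slightly deformed hexagonal packings. The few particles left over are cleared by a crude reuse pattern.

\paragraph{Coordinates and parameters.}
We identify $u=(u_1,u_2)$ with the point $u_1(1,0)+u_2(1/2,\sqrt3/2)$. In this subsection, squares and areas refer to these coordinates, so particles arrive at mean rate $\rho$ per unit area. The Euclidean length $|u|=(u_1^2+u_1u_2+u_2^2)^{1/2}$ satisfies
\begin{equation}\label{norm}
|u|\ge|u_1+\tfrac12u_2|,\qquad|u|\ge\tfrac12|u_1-u_2|,\qquad\tfrac{\sqrt3}2\max_i|u_i|\le|u|\le\sqrt3\max_i|u_i| .
\end{equation}

Let $q\ge2$ be a large integer, fixed in Lemma~\ref{token}, and let $\gamma\le1/(24q^2)$ be a small positive constant, fixed in the proof of Theorem~\ref{upper}. Until then the constants $C$ do not depend on $\gamma$, although the threshold for $\eps$ may. Put $\tau_0=\lceil(\gamma\eps)^{-2}\rceil$ and $\ell_0=(\rho\tau_0)^{-1/2}$, so that $\gamma\eps/2\le\ell_0\le2\gamma\eps$. Let $J$ be the least integer with $q^{-3J}\le\ell_0$, and for $1\le j\le J$ set
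\[
\ell_j=q^{2j}\ell_0,\qquad\tau_j=q^{2j}\tau_0,\qquad\phi_j=(q^3-1)q^{-3j},\qquad n_j=\phi_jq^{6j}.
\]
Then $\rho\ell_j^2\tau_j=q^{6j}$, $\ell_J\le q^2\ell_0^{1/3}$, and
\begin{equation}\label{sums}
\sum_{i\le j}\phi_i=1-q^{-3j},\qquad\sum_{j\le J}\phi_j\ell_j\le2q^2\ell_0,\qquad\sum_{j\le J}\phi_j\tau_j\le2q^2\tau_0 .
\end{equation}
Let $K$ be the largest positive integer with $5\cdot2^K\le\min(R,\sqrt{\log(1/\eps)})$, or $K=0$ if there is none. Define
\begin{equation}\label{Lambda}
\Lambda=4+\lceil10\cdot4^{-K}\log(1/\eps)\rceil\le C\Big(1+\frac{\log(1/\eps)}{R^2}\Big),\qquad M=\lceil20\log(1/\eps)\rceil ,
\end{equation}
and let $\Delta$ be a multiple of $\tau_J$ with $\Lambda\tau_0\le\Delta\ell_0\le2\Lambda\tau_0$. For small $\eps$ we have $\Lambda<M$, $2^K\ell_J\le1/100$ and $\Delta\ge2^KM\tau_J$.

\paragraph{Regularizing the arrivals.}
A {\it $j$-cell} is a square of the grid $\ell_j\mathbb Z^2$. Time is cut into {\it $j$-frames} of $\tau_j$ slots. At the end of each $j$-frame, for $1\le j\le J$ in increasing order, every $j$-cell appends $n_j$ {\it tokens} to a first-in-first-out queue. It then matches as many waiting tokens as possible with the particles offered to it during the frame, and rejects the other particles. A $1$-cell is offered its arrivals. A $j$-cell with $j>1$ is offered the particles rejected by the $(j-1)$-cells inside it. Unmatched tokens stay in the queue. Here and below, choices among particles are made by a fixed rule that looks only at the candidates.

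Let $X_j(f)$ be the number of unmatched tokens in the queue of a given $j$-cell after its $f$-th frame. It depends only on the arrivals in that cell, so distinct $j$-cells are independent. The following estimate is proved in Appendix~\ref{details}.

\begin{lem}\label{token}
If $q$ is large enough in terms of $\kappa$, then $\E\exp(X_j(f)/n_j)\le2$ for all $j$ and $f$.
\end{lem}

\paragraph{Layout.}
The particles matched at different levels are served separately, so we fix $j$ and omit it from the notation. Let $m=\lceil1/\ell\rceil$, and put
\[
w_k=2^{\lfloor k/2\rfloor}\quad(0\le k\le K),\qquad w_{K+1}=2^K .
\]
For $i\in\mathbb Z$, let $k(i)$ be the least $k\le K$ with $\lfloor i/2^k\rfloor=\lfloor(i+1)/2^k\rfloor$, or $K+1$ if there is none. Define $p:\mathbb Z\to\mathbb Z$ by $p(0)=0$ and $p(i+1)-p(i)=m+4w_{k(i)}$. This pattern has period
\[
P=p(i+2^K)-p(i)=2^K\Big(m+4\sum_{k=1}^K2^{-k}w_k+4\Big)\le2^K(m+12).
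\]
Given a shift $\sigma\in\{0,\dots,P-1\}^2$, the {\it site} $i=(i_1,i_2)\in\mathbb Z^2$ consists of the $m^2$ cells with indices
\[
\sigma+(p(i_1),p(i_2))+u,\qquad u\in\{0,\dots,m-1\}^2 .
\]
We call $u$ the {\it offset} of the cell and of the particles in it. Cells that belong to no site are {\it corridor cells}.

For $0\le k\le K$, a {\it $k$-group} consists of the sites with a given value of $(\lfloor i_1/2^k\rfloor,\lfloor i_2/2^k\rfloor)$. A $K$-group is called a {\it patch}, and the set of all sites is the only $(K+1)$-group. For $0\le k\le K+1$, cut $\{0,\dots,m-1\}$ into intervals that start at the multiples of $w_k$ not exceeding $m-w_k$. These intervals have lengths in $[w_k,2w_k)$. A {\it $k$-block} is a product of two of them. The partitions of the offsets into $k$-blocks are nested.

\begin{lem}\label{geom}
Suppose that a set of particles lies in the sites, with at most one in each site, and that for $1\le k\le K+1$ its members in the same $k$-group have offsets in the same $k$-block. Then the set is admissible.
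\end{lem}
\begin{proof}
Take members in sites $i\ne i'$, and let $k$ be minimal such that the sites lie in one $k$-group. The difference of their locations has coordinates $\ell(p(i'_r)-p(i_r)+y_r)$, $r=1,2$, where $|y_r|\le2w_k$. We apply~\eqref{norm}. If $i'-i=(1,0)$, then $k=k(i_1)$ and the distance is at least $\ell(m+4w_k-3w_k)\ge1$. If $i'-i=(1,-1)$, then $k=\max(k(i_1),k(i_2-1))$ and the distance is at least $\ell(2m+4w_k-4w_k)/2\ge1$. If $i'-i=(1,1)$, it is at least $\frac32\ell(m-2^{K+1})\ge1$. If the sites differ by two or more in some coordinate, it is at least $\frac{\sqrt3}2\ell(2m-2^{K+1})\ge1$. The other cases are symmetric.
\end{proof}

\paragraph{Assembly.}
{\it Epoch} $e=0,1,\dots$ consists of the tokens issued in frames $eM+1,\dots,(e+1)M$, together with the particles that are eventually matched to them. Each epoch has its own layout, with an independent uniform shift $\sigma$ taken from the seed.

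A {\it $0$-cluster} of an epoch is one of its matched particles that lies in a site. At the end of every frame, for $k=1,\dots,K$ in turn, we repeat the following step as often as possible within each epoch. If each of the four $(k-1)$-groups in a $k$-group holds an unmerged $(k-1)$-cluster, and the offsets of these four clusters lie in one $k$-block, then merge them into a {\it $k$-cluster}. A $K$-cluster thus has exactly one particle in each site of its patch.

At the end of frame $eM+h$, where $1\le h\le M$, we release $n|\Omega|$ {\it rounds} for every $(K+1)$-block $\Omega$, which makes $nm^2$ rounds in all. They serve epoch $e$ if $h>\Lambda$, and epoch $e-2$ if $h\le\Lambda$. Rounds for negative epochs are idle. Each round is executed in a slot of its own during the next frame. In that slot, every patch removes one $K$-cluster of the given epoch with offsets in $\Omega$, if it has one. By Lemma~\ref{geom}, the removed set is admissible.

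We say that a patch {\it succeeds} in an epoch if it has a cluster for every round that serves this epoch.

\begin{lem}\label{assembly}
A given patch succeeds in a given epoch with probability at least $1-\eps^7$.
\end{lem}
\begin{proof}
Condition on the shift of the epoch $e$. Let $c_k(G,\omega)$ count the $k$-clusters formed so far in the $k$-group $G$ with offsets in the $k$-block $\omega$. After each frame,
\[
c_k(G,\omega)=\min_{G'\subset G}\sum_{\omega'\subseteq\omega}c_{k-1}(G',\omega'),
\]
where $G'$ runs over $(k-1)$-groups and $\omega'$ over $(k-1)$-blocks.

Fix a $(K+1)$-block $\Omega$, and let $N=|\Omega|\ge4^K$. Choose one of the four quadrants for every $k$-block in $\Omega$, for $1\le k\le K$. Such a choice assigns a site $\chi(u)$ of the patch to each offset $u\in\Omega$: follow the quadrants chosen for the blocks containing $u$, from $k=K$ down to $k=1$. Unfolding the recursion shows that the number of $K$-clusters formed in the patch with offsets in $\Omega$ equals
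\begin{equation}\label{cut}
\min_\chi\sum_{u\in\Omega}c_0(\chi(u),u).
\end{equation}
The number of blocks involved is at most $N\sum_{k=1}^Kw_k^{-2}\le2N$, so there are at most $16^N$ choices.

After frame $eM+h$, with $1\le h\le M$, each cell has matched at least $hn-X(eM+h)$ tokens of the epoch. For fixed $\chi$, the $N$ cells in~\eqref{cut} are distinct and hence independent. By Lemma~\ref{token}, Markov's inequality and a union bound,~\eqref{cut} is less than $nN(h-\Lambda)$ with probability at most
\[
16^N2^N\exp(-N\Lambda)\le\exp(-4^K(\Lambda-4))\le\eps^{10}.
\]
If this happens for no $h$ and no $\Omega$, then all rounds for epoch $e$ released in frames up to $(e+1)M$ find a cluster.

The other rounds for epoch $e$ are released after frame $(e+2)M$. By then a cell has matched all its $nM$ tokens of the epoch, unless $X((e+2)M)>nM$, which has probability at most $2\exp(-M)$. If all cells of the patch have done so, then~\eqref{cut} equals $nNM$, the total number of rounds for $e$ and $\Omega$. The probability of failure is therefore at most $Mm^2\eps^{10}+2\cdot4^Km^2\exp(-M)$. As $m\le4/(\gamma\eps)$, this is at most $\eps^7$.
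\end{proof}

\paragraph{Timetable and cycles.}
Level $j$ needs $n_jm_j^2$ slots in each $j$-frame. By~\eqref{sums} and $\gamma\le1/(24q^2)$,
\[
\sum_{j\le J}\frac{n_jm_j^2}{\tau_j}=\rho\sum_{j\le J}\phi_j(\ell_jm_j)^2\le\rho\sum_{j\le J}\phi_j(1+3\ell_j)\le1-\frac\eps2 .
\]
We set aside $\lfloor\eps\tau_0/2\rfloor$ {\it reserve slots} in each $0$-frame. Since frames are nested, we can then allocate the required slots to levels $1,\dots,J$ in that order. This timetable is deterministic.

Finally, time is cut into {\it cycles} of $\Delta$ slots. In each cycle the scheme described so far starts afresh, with empty token queues and new shifts, and it handles only the arrivals of that cycle. Particles that it has not removed by the end of the cycle move to the {\it reserve}. To serve the reserve, tile the plane by squares of side $1/2$, and color them by their two indices modulo four. The reserve slots rotate through the $16$ colors. In each of them, every square of the current color removes one reserve particle, if it has one. By~\eqref{norm}, the removed set is admissible.

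\begin{lem}\label{left}
Let $Q$ be a unit square and $0\le t\le\Delta$. Let $N(t)$ be the number of particles that arrive in $Q$ during the first $t$ slots of a cycle and are not removed during these slots. Then $\|N(t)\|_2\le C\Delta\ell_0$, where $\|\cdot\|_2$ is the $L^2$ norm and $C$ does not depend on $\gamma$.
\end{lem}
\begin{proof}
Let $Q^+$ be the union of the $J$-cells that meet $Q$. Its sides are at most $3$. Let $A$ and $\Gamma$ be the numbers of arriving particles and of issued tokens in $Q^+$ up to slot $t$. Call an issued token {\it open} unless it has been matched and its particle has been removed. Then
\[
N(t)\le A-\Gamma+\#\{\text{open tokens in }Q^+\}.
\]
We have $\Gamma=\rho\operatorname{area}(Q^+)\sum_j\phi_j\tau_j\lfloor t/\tau_j\rfloor$. Hence~\eqref{sums} gives
\[
\|A-\Gamma\|_2\le9(\ell_0\Delta+2q^2\tau_0)+3\sqrt{\kappa\Delta}\le C\Delta\ell_0 .
\]

Next consider the level-$j$ tokens in corridor cells. An epoch has $\rho\phi_jM\tau_j$ tokens per unit area. The area of its corridors within $Q^+$ has mean at most $C\ell_j$, because $P\le2^K(m+12)$ and the shift is uniform. That area never exceeds $C2^K\ell_j$. Thus the numbers of corridor tokens in $Q^+$ of the various epochs are independent, with means at most $g=C\phi_jM\tau_j\ell_j$ and values at most $2^Kg$. A cycle meets $\nu=\lceil\Delta/(M\tau_j)\rceil\ge2^K$ epochs, so the total has second moment at most $(\nu g)^2+\nu2^Kg^2\le2(\nu g)^2$. Its $L^2$ norm is therefore at most $C\Delta\phi_j\ell_j$. By~\eqref{sums}, the sum over $j$ is at most $C\Delta\ell_0$.

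It remains to count the open tokens in sites. To define success, imagine that the scheme continues beyond the end of the cycle. At most $\eps^{-3}$ triples of a level, an epoch of the cycle and a patch meeting $Q^+$ are involved. By Lemma~\ref{assembly}, all of them succeed except with probability $\eps^4$. Since $\Gamma\le9\Delta$, the exceptional event contributes at most $9\Delta\eps^2\le\Delta\ell_0$ to the $L^2$ norm.

Otherwise, each executed round removes a particle from every site of its epoch that meets $Q^+$. Suppose that $eM+h$ frames of level $j$ are complete, where $1\le h\le M$. All rounds released before the last of these frames ended have been executed. So a site meeting $Q^+$ has at most $(\Lambda+1)n_jm_j^2$ open tokens of its epoch if that epoch is $e$, $e-1$ or $e-2$, and none if it is earlier. Each epoch has at most $25$ such sites, and $n_jm_j^2\le4\phi_j\tau_j$. Summing over $j$ gives at most $C\Lambda\tau_0\le C\Delta\ell_0$ open tokens.
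\end{proof}

\begin{thm}\label{upper}
For sufficiently small $\eps$ and every $1\le R\le\infty$, the system on $\mathbb R^2$ admits a policy of range $R$ such that
\[
\sup_{t\ge1}\ \sup_{x\in\mathbb R^2}\E Y(t,B(x,1))\le\frac{C}{\eps^2}\Big(1+\frac{\log(1/\eps)}{R^2}\Big).
\]
\end{thm}
\begin{proof}
We first check the range. Whether a particle is matched, and to which token, depends only on the arrivals in its $J$-cell. Its removal in a round depends in addition only on the arrivals in its patch, whose diameter is at most $\sqrt3\ell P\le2\sqrt3\cdot2^K$. If $K=0$, nothing is merged and blocks are single offsets, so only the $J$-cell matters. A removal from the reserve depends on which particles were left over in a square of diameter $\sqrt3/2$, and the reserve never influences the rounds. The range is thus at most $\sqrt3/2+\sqrt3\ell_J\le1$ if $K=0$, and at most $5\cdot2^K\le R$ if $K\ge1$.

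Each square of side $1/2$ is served in at least $b=\eps\Delta/40$ reserve slots per cycle. Let $W_i$ be its number of reserve particles at the start of cycle $i$, and let $N_i$ be the number added at the end of that cycle. The $N_i$ are i.i.d., $W_1=0$, and
\[
(W_{i+1}-b)^+\le\big((W_i-b)^++N_i-b\big)^+ .
\]
By Lemma~\ref{left}, $\|N_i\|_2\le C\gamma\eps\Delta$. We now fix $\gamma$ so small that this is at most $b/2$. Kingman's bound gives $\E(W_i-b)^+\le b/4$, and hence $\E W_i\le2b$.

A unit disc is covered by a bounded number of squares. Adding the particles of the current cycle, which Lemma~\ref{left} controls, we obtain $\E Y(t,B(x,1))\le C\eps\Delta\le C\Lambda\eps^{-2}$. The claim follows from~\eqref{Lambda}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{mainthm}]
The lower bound follows from Proposition~\ref{lower1} if $R>\sqrt{\log(1/\eps)}$, and from Proposition~\ref{lower2} otherwise. For the upper bound, let the seed generate fictitious arrivals outside $H$, run the policy of Theorem~\ref{upper}, and remove the real particles that it selects. This policy has range $R$, and $H$ is covered by $CL^2$ unit discs.
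\end{proof}

\begin{rem}
Fictitious arrivals may also be added inside the network. The backlog bound of Theorem~\ref{upper} therefore holds for every known, location-dependent Poisson intensity that nowhere exceeds $\lambda$.
\end{rem}

\section{Concluding remarks}\label{concl}

For homogeneous Poisson traffic in the planar protocol model, we found the order of the optimal heavy-traffic delay of large networks as a function of both the load and the range of the scheduler. Continuous space raises the delay exponent from one to two. A bounded range costs a further logarithmic factor, which disappears at range $\sqrt{\log(1/\eps)}$.

Our policy establishes what is achievable, but its constants are large. It uses a common clock, accurate locations and the value of the load, and we have not charged for the exchange of information within the range. It would be valuable to know whether a simple adaptive rule, such as a suitably weighted form of random admissible-set scheduling, attains the order $\eps^{-2}$.

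The lower bounds use the structure of nearly optimal disc packings. Extending them to the SINR model would require comparable knowledge of the nearly optimal configurations of that model.

\appendix

\section{Preliminary results}\label{prelim}

We use the following standard facts.

{\it Mecke formula}~\cite[Chapter~4]{LP}. For a Poisson process with intensity measure $\mu$ and a measurable $f\ge0$, the expected sum of $f$ over ordered $r$-tuples of distinct points equals $\int f\,d\mu^{r}$.

{\it Kingman's bound}~\cite{King}. If $N_1,N_2,\dots$ are i.i.d.\ with mean less than $b$, and $V_1=0$, $V_{i+1}=(V_i+N_i-b)^+$, then $\E V_i\le\operatorname{Var}(N_1)/(2(b-\E N_1))$ for all $i$.

{\it Subexponential variables}~\cite[Sections~2.7 and~2.8]{Ver}. The formula $\|X\|_\psi=\inf\{z>0:\E\exp(|X|/z)\le2\}$ defines a norm, and $\|X-\E X\|_\psi\le2\|X\|_\psi$. By Bernstein's inequality there is an absolute constant $C_2\ge1$ such that a sum of $N$ independent centered variables of norm at most $z$ has norm at most $C_2z\sqrt N$. Direct integration shows that if $\PP\{|X|>x\}\le a\exp(-x/z)$ for all $x\ge0$, then $\|X\|_\psi\le(a+1)z$.

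{\it Arrival counts.} The number $A$ of particles arriving in a bounded space-time region is compound Poisson. Hence $\operatorname{Var}A=\kappa\E A$, and the inequality $\exp(-x)\le1-x+x^2/2$ for $x\ge0$ gives
\begin{equation}\label{cp}
\E\exp(-\theta(A-\E A))\le\exp(\theta^2\kappa\,\E A/2),\qquad\theta\ge0 .
\end{equation}

The proof of Lemma~\ref{excess} keeps track of the error in the classical argument; see~\cite{FT}.

\begin{proof}[Proof of Lemma~\ref{excess}]
Let $r=1/\sqrt3$. The bisector of $x$ and a neighbor at distance $\delta\in[1,2r)$ cuts from $B(x,r)$ a cap of area
\[
g(\delta)=r^2(\alpha-\sin\alpha\cos\alpha),\qquad\alpha=\arccos(\delta/2r).
\]
The caps have disjoint interiors. Otherwise some point would be at distance less than $r$ from three points of $S$. Two of them would be seen from it at an angle of at most $120^\circ$, and would be less than $r\sqrt3=1$ apart. Since $\pi r^2-6g(1)=\sqrt3/2$, we obtain
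\[
\xi(x)=6g(1)-\sum_ig(\delta_i),
\]
where the $\delta_i$ are the distances from $x$ to its neighbors.

Two neighbors at distances $\delta,\delta'$ subtend an angle $\varphi$ at $x$ with
\begin{equation}\label{angle}
\cos\varphi\le\frac{\delta^2+\delta'^2-1}{2\delta\delta'} .
\end{equation}
The right side increases in both variables on $[1,2r]$. Hence $\varphi>51.3^\circ$, and $\varphi>52.5^\circ$ if $\delta\le1.1$. So there are at most seven neighbors. If there are seven, all are further than $1.1$ from $x$, because $5\cdot51.3+2\cdot52.5>360$. Now $g(1)>0.03$ and $g(1.1)<0.007$. Consequently $\xi(x)\ge g(1)$ unless there are exactly six neighbors.

Suppose that there are six. As $g$ is convex and $g(2r)=0$,
\[
\xi(x)=\sum_i\big(g(1)-g(\delta_i)\big)\ge\frac{g(1)}{2r-1}\sum_i(\delta_i-1)\ge0 .
\]
Thus $\delta_i\le1+C\xi(x)$ for all $i$. By~\eqref{angle}, the six angles between consecutive neighbors are at least $\pi/3-C\xi(x)$. They sum to $2\pi$, so each is within $C\xi(x)$ of $\pi/3$. This gives the hexagon and the constant $C_0$. Finally, choose $\xi_0<g(1)$ with $C_0\xi_0\le1/100$.
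\end{proof}

\section{Proof details}\label{details}

\subsection{Proof of Lemma~\ref{cage}}

Take a line $x_{-k},\dots,x_k$ of $S$ through $x$, and let $v$ be the unit vector along $x_1-x_0$. By Lemma~\ref{excess} and~\eqref{opp}, every step of the line is within $3C_0\eta$ of $v$. For small $c_1$ it follows that $|x_i-x-iv|\le1/10$ for all $i$. In particular, $x_{-k}$ and $x_{-k+1}$ lie outside $B(x,k/2)$, so they are also neighbors in $S'$.

Follow the ray $x'_{-k},x'_{-k+1},\dots,x'_k$ of $S'$ that starts with these two points. Its steps are shorter than $2/\sqrt3$, so it stays in $B(x,5k)$. All points of $S'$ there are regular if $c_1\le\xi_0$, and so the ray is well defined. By~\eqref{opp}, its steps are within $Ck\eta$ of $v$. Hence $|x'_i-x_i|\le Ck^2\eta\le1/10$ for all $i$, if $c_1$ is small. The point $x'_k$ then lies outside $B(x,k/2)$ and belongs to $S$. Since $S$ is admissible, $x'_k=x_k$.

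Every step $u$ of either sequence has $|u|\ge1$ and $|u-v|\le Ck\eta$, so that
\[
u\cdot v=\tfrac12\big(|u|^2+1-|u-v|^2\big)\ge1-Ck^2\eta^2 .
\]
Lemma~\ref{excess} also gives $(x_k-x_{-k})\cdot v\le2k+C_0\xi^*(x)$. Summing over the first $k$ steps and over the last $k$ steps, we find that both $(x_0-x_{-k})\cdot v$ and $(x'_0-x_{-k})\cdot v$ lie in the interval
\[
\big[\,k-Ck^3\eta^2,\ k+C_0\xi^*(x)+Ck^3\eta^2\,\big].
\]
Thus $|(x'_0-x)\cdot v|\le C(\xi^*(x)+k^3\eta^2)$.

The point $x'_0$ is the only point of $S'$ within distance $1/10$ of $x$, so it is the same for all three lines. Two of the lines have directions that meet at an acute angle between $55^\circ$ and $65^\circ$. The bounds for these two directions give the claim. \qed

\subsection{Proof of Lemma~\ref{token}}

Take $q\ge185\kappa C_2$, and note that $\kappa\ge1$. A bar denotes subtraction of the mean. Fix a $j$-cell, and let $Z_j(f)$ be the number of unmatched tokens of levels $1,\dots,j$ inside it after its $f$-th frame, with $Z_0=0$. We show by induction on $j$ that, for all $f$,
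\begin{equation}\label{ind}
\|\bar Z_j(f)\|_\psi\le5\kappa q^{3j}.
\end{equation}
Put $\mu=q^{3j}$ and $Z'(f)=Z_j(f)-X_j(f)$. The variable $Z'(f)$ is a sum of $q^4$ independent copies of $Z_{j-1}(q^2f)$. By the induction hypothesis,
\[
\|\bar Z'(f)\|_\psi\le5\kappa C_2\mu/q\le\zeta:=\mu/37 .
\]

Let $I(f)$ be the number of particles offered to the cell in frame $f$, so that $X_j(f)=(X_j(f-1)+n_j-I(f))^+$. Let $A(v,f)$ be the number of particles arriving in the cell in frames $v+1,\dots,f$. Its mean is $q^{6j}(f-v)$. By~\eqref{sums}, the lower levels issue $q^{6j}-\mu-n_j$ tokens per frame inside the cell. Every arrival is either matched to one of these or offered to the cell, and therefore
\[
\sum_{i=v+1}^fI(i)=A(v,f)-(q^{6j}-\mu-n_j)(f-v)+Z'(f)-Z'(v).
\]
Solving the recursion for $X_j$ gives
\[
X_j(f)=\max_{0\le v\le f}\big\{-\bar A(v,f)+Z'(v)-Z'(f)-\mu(f-v)\big\}.
\]

For given arrivals, the vector of token queue lengths inside the cell after a $j$-frame is a nondecreasing function of that vector before the frame. Indeed, longer queues reject fewer particles, and fewer offered particles leave longer queues and cause fewer rejections. The queues start empty and the arrivals in different frames are i.i.d., so $\E Z'(v)\le\E Z'(f)$ for $v\le f$. Hence $X_j(f)\le U_1+U_2$, where
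\[
U_1=\max_{0\le v\le f}\Big\{-\bar A(v,f)-\frac\mu2(f-v)\Big\},\qquad
U_2=\max_{0\le v\le f}\Big\{\bar Z'(v)-\bar Z'(f)-\frac\mu2(f-v)\Big\}.
\]

Read backwards from $f$, the expression in $U_1$ is a random walk. By~\eqref{cp} and $q^{6j}=\mu^2$, its exponential with parameter $\theta=1/(\kappa\mu)$ is a supermartingale. Thus $\PP\{U_1>x\}\le\exp(-x/(\kappa\mu))$, and $\|U_1\|_\psi\le2\kappa\mu$. For $U_2$, a union bound gives
\[
\PP\{U_2>x\}\le\sum_{i\ge1}2\exp\Big(-\frac{x+\mu i/2}{2\zeta}\Big)\le8\exp\Big(-\frac{x}{2\zeta}\Big),
\]
so $\|U_2\|_\psi\le18\zeta$. It follows that $\|X_j(f)\|_\psi\le2\kappa\mu+18\zeta$, and that
\[
\|\bar Z_j(f)\|_\psi\le\zeta+2(2\kappa\mu+18\zeta)=4\kappa\mu+\mu\le5\kappa\mu .
\]
This proves~\eqref{ind}. Finally, $\|X_j(f)\|_\psi\le3\kappa\mu\le(q^3-1)\mu=n_j$, which is the assertion of the lemma. \qed

\begin{thebibliography}{99}

\bibitem{AKT} M.~Ajtai, J.~Koml\'os and G.~Tusn\'ady. On optimal matchings. {\it Combinatorica} 4, 1984.

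\bibitem{BFF} F.~Baccelli, K.~Feng and S.~Foss. Poisson hail on a wireless ground. arXiv:2501.10712.

\bibitem{BF} F.~Baccelli and S.~Foss. Poisson hail on a hot ground. {\it J. Appl. Probab.} 48A, 2011.

\bibitem{BBL} N.~Bouman, S.C.~Borst and J.S.H.~van Leeuwaarden. Stability of random admissible-set scheduling in spatially continuous wireless systems. arXiv:1012.3364.

\bibitem{DDGHS} N.~Dirr, P.W.~Dondl, G.R.~Grimmett, A.E.~Holroyd and M.~Scheutzow. Lipschitz percolation. {\it Electron. Commun. Probab.} 15, 2010.

\bibitem{FT} L.~Fejes T\'oth. {\it Lagerungen in der Ebene, auf der Kugel und im Raum}. Springer, 1953.

\bibitem{GK} P.~Gupta and P.R.~Kumar. The capacity of wireless networks. {\it IEEE Trans. Inform. Theory} 46, 2000.

\bibitem{Kan} Y.~Kanoria. Dynamic spatial matching. arXiv:2105.07329.

\bibitem{King} J.F.C.~Kingman. Some inequalities for the queue GI/G/1. {\it Biometrika} 49, 1962.

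\bibitem{LP} G.~Last and M.~Penrose. {\it Lectures on the Poisson Process}. Cambridge University Press, 2018.

\bibitem{LM} M.~Lotfinezhad and P.~Marbach. Throughput-optimal random access with order-optimal delay. arXiv:1009.5944.

\bibitem{MM} C.~McDiarmid and T.~M\"uller. On the chromatic number of random geometric graphs. arXiv:1101.6065.

\bibitem{MP} D.~Mitsche and M.D.~Penrose. Limit theory of combinatorial optimization for random geometric graphs. arXiv:2006.14915.

\bibitem{SB} A.~Sankararaman and F.~Baccelli. Spatial birth-death wireless networks. arXiv:1604.07884.

\bibitem{SR} S.~Sarkar and S.~Ray. Arbitrary throughput versus complexity tradeoffs in wireless networks using graph partitioning. {\it IEEE Trans. Automat. Control} 53, 2008.

\bibitem{SS} D.~Shah and J.~Shin. Delay optimal queue-based CSMA. {\it Proc. ACM SIGMETRICS}, 2010.

\bibitem{TE} L.~Tassiulas and A.~Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. {\it IEEE Trans. Automat. Control} 37, 1992.

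\bibitem{VBY} P.M.~van de Ven, S.C.~Borst and L.~Ying. Spatial inefficiency of MaxWeight scheduling. {\it Proc. WiOpt}, 2011.

\bibitem{Ver} R.~Vershynin. {\it High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{YKG} H.~Yao, W.~Kowalik and I.~Grosof. Throughput-optimal multiresource-job scheduling with continuous requirement distribution. arXiv:2605.21715.

\end{thebibliography}

\end{document}
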